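\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The exact price of the supremum in tail inequalities\\ for convex M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat m_k$ be a convex M-estimator of a real parameter $m$ based on $k$ i.i.d.\ observations, and suppose that $\PP(|\hat m_k-m|>x)\le\delta$ for each $k\in[n,2n]$. We show that the largest possible value of $\PP(\max_{n\le k\le 2n}|\hat m_k-m|>x)$, over all $n$, $x$, criterion functions and distributions, is $(1+o(1))\,\delta\log\log(1/\delta)$ as $\delta\to0$. For given $n$ the worst factor is $(1+o(1))\log n$. The upper bounds need no moment condition, and with one further term they extend to the supremum over all $k\ge n$. For a two-dimensional parameter, the errors at the sample sizes $n,\dots,2n$ can be independent events.
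\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent with common distribution $Q$ on a measurable space $(S,\mathcal S)$. Let $h:S\times\R\to\R$ be measurable in its first argument and convex in its second. If the one-sided derivatives $D^\pm h(\cdot,t)$ are $Q$-integrable, then
\[
M(t):=\int_S\big(h(z,t)-h(z,0)\big)\,Q(dz)
\]
is finite and convex. A minimizer $m$ of $M$ is estimated from $M_k(t):=k^{-1}\sum_{i\le k}(h(X_i,t)-h(X_i,0))$ by the \emph{convex M-estimator}
\begin{equation}\label{def}
\hat m_k:=\inf\{t\in\R: D^+M_k(t)\ge0\}\in[-\infty,\infty].
\end{equation}
This is the smallest minimizer of $M_k$ whenever a smallest minimizer exists.

Ferger (2023) \cite{Ferger} bounds the tails of $\sup_{k\ge n}|\hat m_k-m|$ with the help of reverse martingales. A striking feature of his results is that the supremum costs nothing. Hoeffding's inequality for the mean and Serfling's inequality for quantiles remain true, with unchanged right-hand sides, when $|\hat m_n-m|$ is replaced by the supremum. We ask how far this goes. Can \emph{every} fixed-sample bound, including the exact error probability, be turned into a supremal bound, and at what price? For $x>0$ put
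\begin{gather*}
\alpha_k:=\PP(|\hat m_k-m|>x),\qquad
\delta_n:=\max_{n\le k\le 2n}\alpha_k,\qquad
\sigma_n:=\sum_{k\ge n}\frac{\alpha_k}{k},\\
W_n:=\PP\Big(\max_{n\le k\le2n}|\hat m_k-m|>x\Big).
\end{gather*}
The trivial bounds are $\delta_n\le W_n\le(n+1)\delta_n$.

\begin{remark}
Our upper bounds use only (\ref{def}). They hold for every real $m$, without any integrability. In our examples all minimizers exist and are unique.
\end{remark}

The asymptotic theory of convex M-estimators goes back to Haberman (1989) \cite{Haberman} and Niemiro (1992) \cite{Niemiro}. For the arithmetic mean and a fixed distribution with exponential moments, Siegmund (1975) \cite{Siegmund} finds the exact asymptotics of the supremal probability. In his setting it has the same order as the fixed-sample probability. See also Fill (1983) \cite{Fill} and, under moment conditions, Chow and Lai (1975) \cite{ChowLai}. Hjort and Fenstad (1992) \cite{HF} and Gr{\o}nneberg and Hjort \cite{GH} obtain limit laws for the last error of regular estimators. Finite-sample bounds that are uniform in $k$ are given by Brunel, Dalalyan and Schreuder (2019) \cite{BDS} for M-estimators and by Ruf and Waudby-Smith (2025) \cite{RW} for means. These bounds are expressed through curvature, boundedness or moments, and not through the $\alpha_k$. Distribution-free comparisons of maxima with fixed times are provided by the inequalities of Etemadi (1985) \cite{Etemadi} and Montgomery-Smith (1993) \cite{MS}. They shrink the threshold by a constant factor, which in general changes the exponential rate. Dzindzalieta (2013) \cite{Dz} notes that maximal and fixed-time bounds coincide for classes of martingales that are closed under stopping. Sums of i.i.d.\ variables do not form such a class.

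Here the threshold $x$ is kept and the distribution is arbitrary. We prove that
\begin{equation}\label{main}
\sup\{W_n:\delta_n\le\delta\}\sim\delta\log\log\frac1\delta\quad(\delta\to0),
\qquad
\sup\frac{W_n}{\delta_n}\sim\log n\quad(n\to\infty).
\end{equation}
Both suprema run over all $(S,\mathcal S,Q)$, $h$, $m$ and $x$. The first also runs over $n$, and in the second $\delta_n>0$. So the supremum is not free, not even up to a constant factor, but it never costs more than an iterated logarithm. To our knowledge, neither the upper nor the lower bound in (\ref{main}) was known, even in order of magnitude.

Section 2 contains the example behind the lower bounds. Section 3 proves an upper bound of the right order for arbitrary random walks, and Section 4 identifies the constant. In Section 5 we deduce (\ref{main}) and treat the supremum over all $k\ge n$. Section 6 shows that in dimension two the union bound cannot be improved.

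\section{Lower tail-bounds}

We use the location estimator with $h(z,t)=v(t-z)$ and the smooth, strictly convex loss $v(s)=e^s-s-1$.

\begin{theorem}\label{lower}
Let $n\in\N$ and $40\le\Lambda\le n/10$. Put $\lambda=\log\Lambda$ and $\theta=\Lambda/n$. There are a distribution $Q$ with finite support and an $x>0$ such that
\[
e^{-\Lambda}\le\delta_n=\sup_{k\ge n}\alpha_k\le e^{-\Lambda}+e^{-7\Lambda},\qquad \sigma_n\le\delta_n,
\]
and
\[
W_n\ge e^{-\Lambda}\Big\{1+(\lambda-\theta)\Big(1-\frac\lambda\Lambda\Big)\Big(1-\frac\theta2-\frac1\Lambda\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $q=1-e^{-\theta}\ge0.95\,\theta$, let $K=n+\lfloor\lambda/\theta\rfloor\le 2n$, and put
\[
F(k)=\frac{e^{\theta(k-n)}-1}{k e^{\theta}},\qquad n\le k\le K.
\]
Then $F(n)=0$, and $F$ increases because $(e^{\theta r}-1)/r$ and $r/(n+r)$ increase in $r$. Moreover $F(K)\le q$, because $e^{\theta(K-n)}\le\Lambda\le K(e^\theta-1)$. Let $V_1,V_2,\dots$ be i.i.d.\ with
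\[
\PP(V_1=0)=e^{-\theta},\qquad \PP(V_1=k-1)=F(k)-F(k-1)\quad(n<k\le K),
\]
and with the remaining mass at $2n$. Write $\mu=\EE V_1\ge nq\ge 38$, and let $\bar V_k$ be the mean of $V_1,\dots,V_k$. Take $X_i=-\log(1+V_i)$ and $x=\log((1+\mu)/2)$. Then $m=-\log(1+\mu)$ and $\hat m_k=-\log(1+\bar V_k)$. Hence
\[
\{\hat m_k-m>x\}=\{\bar V_k<1\},\qquad
\{\hat m_k-m<-x\}=\{1+\bar V_k>(1+\mu)^2/2\}.
\]
Call the probabilities of these events $\alpha_k^+$ and $\alpha_k^-$. Let $N_k$ be the number of nonzero values among $V_1,\dots,V_k$, which is binomial with parameters $k$ and $q$.

On the second event $2nN_k/k\ge\bar V_k\ge(nq)^2/2$, so that $N_k\ge8kq$. Therefore
\begin{equation}\label{ex1}
\alpha_k^-\le(e/8)^{8kq}\le e^{-7\theta k}.
\end{equation}
On the first event $N_k<k/n$. Therefore
\begin{equation}\label{ex2}
\alpha_k^+\le e^{2k/n}\,\EE e^{-2N_k}\le \exp\{2k/n-0.82\,\theta k\}\le e^{-3\theta k/4}.
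\end{equation}
For $n\le k\le2n$ the first event allows at most one nonzero value, whence
\[
\alpha_k^+=e^{-\theta k}\big(1+ke^\theta F(k\wedge K)\big).
\]
It follows that
\begin{equation}\label{ex3}
\alpha_k^+=e^{-\Lambda}\quad(n\le k\le K),\qquad
\alpha_k^+\le e^{-\Lambda}\frac kK e^{-\theta(k-K)}\le e^{-\Lambda}\quad(K\le k\le2n).
\end{equation}
The assertion on $\delta_n$ follows from (\ref{ex1})--(\ref{ex3}). So does $\sigma_n\le 0.7\,\delta_n+e^{-3\Lambda/2}\le\delta_n$.

Let $E_n=\{N_n=0\}$. For $n<k\le K$ let $E_k$ be the event that $N_n=N_k=1$ and the nonzero value equals $k-1$. The events $E_n,\dots,E_K$ are disjoint, since they prescribe different values of $V_1+\dots+V_n$. Also $\bar V_k<1$ on $E_k$. We have $\PP(E_n)=e^{-\Lambda}$ and, for $k>n$,
\[
\PP(E_k)=ne^{-\theta(k-1)}\big(F(k)-F(k-1)\big)
\ge e^{-\Lambda}\frac nk\Big(1-\frac{ke^{-\theta}}{k-1}\Big)
\ge e^{-\Lambda}\frac nK\Big(q-\frac1n\Big).
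\]
Now sum over $k$, using $K-n\ge\lambda/\theta-1$, $n/K\ge1-\lambda/\Lambda$ and $q-1/n\ge\theta(1-\theta/2-1/\Lambda)$.
\end{proof}

Since $Q$ has finite support, the boundedness assumption of \cite{Ferger} is satisfied. The events that produce the lower bound are $\{\bar V_k<1\}$. Thus the same loss occurs for one-sided deviations of the arithmetic mean of bounded variables, which is the setting of Hoeffding's inequality. The distribution $Q$ depends on $n$ and $\Lambda$, so there is no conflict with \cite{Siegmund}.

\section{Upper tail-bounds for random walks}

In this section and the next, $\xi_1,\xi_2,\dots$ are arbitrary i.i.d.\ real random variables, $S_k=\xi_1+\dots+\xi_k$ and $p_k=\PP(S_k>0)$. Clearly
\begin{equation}\label{mult}
p_ap_b\le p_{a+b}\le p_a+p_b.
\end{equation}
For a finite set $\cK\subset\N$, let $A(\cK)$ be the event that $S_k>0$ for some $k\in\cK$. On this event let $\tau(\cK)$ be the largest such $k$. We write $A[a,b]$ if $\cK=[a,b]\cap\N$, and we put $P_n=\PP(A[n,2n])$.

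Let $\cG_k$ be generated by the order statistics of $\xi_1,\dots,\xi_k$ and by $\xi_{k+1},\xi_{k+2},\dots$. Then $\{\tau(\cK)=k\}\in\cG_k$. For $j\le k$,
\[
g_k(j):=\PP(S_j>0\mid\cG_k)
\]
is the proportion of $j$-subsets of $\{1,\dots,k\}$ on which the $\xi_l$ have a positive sum. Hence
\begin{equation}\label{sub}
g_k(a+b)\le g_k(a)+g_k(b),\qquad\text{and}\qquad g_k(j)+g_k(k-j)\ge1\ \text{ on }\{S_k>0\}.
\end{equation}

The first lemma is a small-deviation inequality in the spirit of Feige \cite{Feige}. Alon, Huang and Sudakov \cite{AHS} relate such inequalities to subset sums. The proof is a standard fourth moment argument.

\begin{lemma}\label{sample}
Put $c_0=1/112$. Let $z_1\ge\dots\ge z_k$ have a positive sum, and let $k/2\le j\le k-1$. If $I$ is a uniformly chosen $j$-subset of $\{1,\dots,k-1\}$, then $\PP(\sum_{l\in I}z_l>0)\ge c_0$. Consequently
\begin{equation}\label{glow}
g_k(j)\ge c_0\,\frac{k-j}{k}\quad\text{on }\{S_k>0\}.
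\end{equation}
\end{lemma}

\begin{proof}
Subtract the mean of $z_1,\dots,z_k$ to obtain $y_1,\dots,y_k$, and put $L=-y_k\ge0$. Let $N=k-1$ and $r=N-j$. Let $Y$ be the sum of the $y_l$ over the $r$ indices in $\{1,\dots,N\}\setminus I$. As $y_1+\dots+y_N=L$, it suffices to show that $\PP(Y\le L)\ge c_0$. We may assume $r\ge1$.

We have $N\ge2r+1$. Put $s=\lfloor N/(2r)\rfloor\ge N/(4r)$ and $N'=N-s$. Then $N'\ge 2r-1/(2r)$, and hence $N'\ge2r$. With probability at least $1-rs/N\ge1/2$, the $r$ indices avoid $1,\dots,s$. Condition on this event. If $y_s\le0$, then $Y\le 0\le L$. Otherwise $Y$ is the sum of a sample without replacement from $N'$ numbers in an interval of length $D=L+y_s$, and
\[
\EE Y\le\frac{r(L-sy_s)}{N'}\le\frac L2-\frac{y_s}4\le L-\frac D4 .
\]
Let $v_0$ be the variance of this population, and let $Z=Y-\EE Y$. Then
\[
\sigma^2:=\EE Z^2=rv_0\frac{N'-r}{N'-1}\ge \frac{rv_0}2.
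\]
Expectations of convex functions of the sum do not decrease if we sample with replacement \cite[Theorem 4]{Hoeffding}. So $\EE Z^4\le rD^2v_0+3r^2v_0^2\le2D^2\sigma^2+12\sigma^4$.

If $\sigma\le D$, Cantelli's inequality gives $\PP(Z\le D/4)\ge1/17$. If $\sigma>D$, then $\EE Z^4\le14\sigma^4$. H\"older's inequality then gives $\sigma/\sqrt{14}\le\EE|Z|\le2\sigma\PP(Z<0)^{1/2}$, so $\PP(Z<0)\ge1/56$. This proves the first assertion. For (\ref{glow}), note that a random $j$-subset of $\{1,\dots,k\}$ omits a given index with probability $(k-j)/k$.
\end{proof}

The next lemma will show that late times in $[n,2n]$ contribute little.

\begin{lemma}\label{late}
For all $n,w,\ell\in\N$ with $\ell\le n$,
\[
\PP(A[n+w+\ell,2n])\le\frac2{c_0}\,p_{n+w}+\frac{4n}{c_0w}\,p_n\,P_n^{1/\lceil n/\ell\rceil}.
\]
\end{lemma}

\begin{proof}
Restart the walk at its first positive time in $[\ell,n]$, and repeat. If $\lceil n/\ell\rceil$ consecutive attempts succeed, one of the positive times so obtained lies in $[n,2n]$. Thus $\PP(A[\ell,n])^{\lceil n/\ell\rceil}\le P_n$. The event
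\[
E=\{S_n>0,\ S_{n+j}>S_n\text{ for some }j\in[\ell,n]\}
\]
therefore has probability at most $p_nP_n^{1/\lceil n/\ell\rceil}$.

Fix $k\in[n+w+\ell,2n]$ and put $j=k-n-w\in[\ell,n]$. Condition on $\cG_k$, and suppose that $S_k>0$ and $g_k(n+w)<c_0/2$. Then $g_k(j)>1-c_0/2$ by (\ref{sub}). Mark one smallest value among the $k$ values. With probability $w/k$ it occupies one of the last $w$ positions. Given this, $S_n>0$ has probability at least $c_0$ by Lemma \ref{sample}. Also $S_{n+j}>S_n$ has probability at least $g_k(j)$, because deleting the smallest value from the population increases the sum of a random $j$-subset stochastically. Hence $\PP(E\mid\cG_k)\ge c_0w/(4n)$. We conclude that everywhere on $\{S_k>0\}$
\[
1\le\frac2{c_0}\PP(S_{n+w}>0\mid\cG_k)+\frac{4n}{c_0w}\PP(E\mid\cG_k).
\]
Integrate over $\{\tau([n+w+\ell,2n])=k\}$ and sum over $k$.
\end{proof}

The third lemma replaces an interval of times by a sparse deterministic set.

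\begin{lemma}\label{grid}
Let $\Lambda\ge1$ and $u=n/\Lambda$, and let $n\le a\le b$ be integers. There is a set $\cK\subset[a,b+u]\cap\N$ with $|\cK|\le2+1024(b-a)/u$ such that
\[
\PP(A[a,b])\le34\,\PP(A(\cK))+130\,e^{-2\Lambda}.
\]
\end{lemma}

\begin{proof}
If $u<256$, take $\cK=[a,b]\cap\N$. Otherwise let $s$ be the power of two in $(u/512,u/256]$. For $r\in\{1,2,4,\dots,s\}$ and $k\ge n$ put
\[
\bar p(r)=\frac1r\sum_{j=1}^rp_j,\qquad U_k(r)=\frac1r\sum_{j=1}^rg_k(j).
\]
Let $r_0$ be the largest such $r$ with $\bar p(r)>1/16$, and let $r_0=0$ if there is none.

The variable $U_k(r)$ is a U-statistic of degree $r$ with mean $\bar p(r)$ and a kernel in $[0,1]$. By \cite[Section 5a]{Hoeffding},
\[
\EE\exp\{t(U_n(r)-\bar p(r))\}\le\exp\{t^2/(8\lfloor n/r\rfloor)\}.
\]
Moreover $(U_k(r),\cG_k)_{k\ge n}$ is a reverse martingale, so Doob's inequality applies as in \cite{Ferger}. Let $H$ be the event that $U_k(r)\ge1/8$ for some $k\ge n$ and some power of two $r\in(r_0,s]$. The integers $\lfloor n/r\rfloor$ are distinct and at least $256\Lambda-1$. Hence
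\[
\PP(H)\le\sum_r e^{-\lfloor n/r\rfloor/128}\le130\,e^{-2\Lambda}.
\]

Let $\Gamma=\{a,a+s,a+2s,\dots\}\cap[a,b]$. For $k\in[a,b]$ let $k^*$ be the largest point of $\Gamma$ not exceeding $k$. Let $A'$ be the event that $S_k>0$ for some $k\in[a,b]$ with $k-k^*\le r_0$. We claim that
\begin{equation}\label{shift}
\PP(A')\le32\,\PP(A(\Gamma+\nu))\quad\text{for some integer }\nu\in[0,2s].
\end{equation}
If $r_0=0$, take $\nu=0$. Otherwise let $T$ be the first $k$ as in the definition of $A'$. Choose $\nu$ uniformly from $\{1,\dots,2r_0\}$, independently of the walk. Then $T^*+\nu-T$ takes each of the values $1,\dots,r_0$ with probability $1/(2r_0)$. By the Markov property at $T$, we have $\PP(S_{T^*+\nu}>0\mid A')\ge\bar p(r_0)/2\ge1/32$. This gives (\ref{shift}).

Now consider an outcome in $A[a,b]\setminus(A'\cup H)$. Let $k=\tau([a,b])$ and $\ell=k-k^*\in(r_0,s)$. Let $r$ be the least power of two with $r\ge\ell$. Then $r\in(r_0,s]$ and $r<2\ell$. Pairing $j$ with $\ell-j$ in (\ref{sub}) yields
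\[
g_k(\ell)\le\frac2\ell\sum_{j=1}^\ell g_k(j)\le4U_k(r)<\frac12 ,
\]
and so $g_k(k^*)>1/2$. The events $\{\tau([a,b])=k,\ g_k(k^*)>1/2\}\in\cG_k$ are disjoint. Given any one of them, $A(\Gamma)$ has probability at least $1/2$. Thus $\PP(A[a,b]\setminus(A'\cup H))\le2\PP(A(\Gamma))$, and the set $\cK=\Gamma\cup(\Gamma+\nu)$ has the required properties.
\end{proof}

From here to the end of Section 4 we assume that
\begin{equation}\label{hyp}
p_k<\delta\quad\text{for all }k\in[n,2n],
\end{equation}
and we use the notation
\[
\Lambda=\log(1/\delta),\qquad\lambda=\log\Lambda,\qquad u=n/\Lambda,\qquad n'=n+\lfloor u\lambda\rfloor.
\]
The number $\delta$ is sufficiently small. The symbols $O$ and $o$ refer to $\delta\to0$ and are \emph{uniform in $n$ and in the law of $\xi_1$}.

\begin{lemma}\label{order}
Under (\ref{hyp}),
\begin{align}
\PP(A[a,b])&=O\big(\delta\,(1+(b-a)/u)\big)\qquad\text{for }n\le a\le b\le2n,\label{local}\\
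\PP(A[n'+1,2n])&=O(\delta).\label{far}
\end{align}
In particular $P_n=O(\delta\lambda)$.
\end{lemma}

\begin{proof}
By (\ref{mult}), $p_k\le2\delta$ on $[n,3n]$. So (\ref{local}) follows from Lemma \ref{grid}, and in particular $P_n\le C\Lambda\delta$ with an absolute constant $C$. Apply Lemma \ref{late} with $w=\lceil u\rceil$ and $\ell=\lceil u\lambda\rceil$. Here $n/w\le\Lambda$ and
\[
P_n^{1/\lceil n/\ell\rceil}\le(C\Lambda e^{-\Lambda})^{\lambda/(\Lambda+\lambda)}=O(1/\Lambda).
\]
Hence $\PP(A[n+w+\ell,2n])=O(\delta)$. The remaining times in $[n'+1,2n]$ lie in an interval of length $w-1<u$, to which (\ref{local}) applies.
\end{proof}

\section{The sharp constant}

In the example of Section 2, the walk with steps $1-V_l$ increases until a large negative step occurs. For $i\le n$ it has $p_i=e^{-\theta i}$, where $\theta$ plays the role of $1/u$. We now show that a walk with $p_i$ noticeably smaller than $e^{-i/u}$, for some $i$ of order $u$, is far from extremal. Such a walk has many short blocks of steps with a nonpositive sum. By deleting or inserting blocks, we compare the relevant paths with much more likely paths that are positive at another time in $[n,2n]$.

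\begin{proposition}\label{switch}
Fix $\varepsilon\in(0,1/10)$ and assume (\ref{hyp}) with $u>1$. Suppose that $p_i\le(1-\varepsilon)e^{-i/u}$ for some integer $i\in[\varepsilon u,u/\varepsilon]$. Then $\PP(A[n,n'])=o(\delta\lambda)$, at a rate that depends only on $\varepsilon$.
\end{proposition}

\begin{proof}
Implicit constants may depend on $\varepsilon$. Let $J=\lceil u\sqrt\lambda\rceil$. By (\ref{local}), $\PP(A[n,n+4J])=O(\delta\sqrt\lambda)$. Apply Lemma \ref{grid} to $[n+4J,n']$. This gives a set
\[
\cK\subset[n+4J,n'+u]\subset[n,2n],\qquad|\cK|=O(\lambda).
\]
Write $A=A(\cK)$ and $\tau=\tau(\cK)$. We know that $\PP(A)=O(\delta\lambda)$, and we have to show that $\PP(A)=o(\delta\lambda)$. Note that $A$ is invariant under permutations of $\xi_1,\dots,\xi_n$.

\medskip\noindent\emph{Step 1: a second block length.}
By (\ref{sub}),
\[
\sum_{j=J+1}^{2J}\PP(A,\,S_j\le0)\le\sum_{j=J+1}^{2J}\sum_{k\in\cK}\PP(\tau=k,\,S_{k-j}>0)\le\sum_{n\le l\le n'+u}p_l=O(u\lambda\delta).
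\]
So we can fix $j\in(J,2J]$ with
\begin{equation}\label{jpos}
\PP(A,\,S_j\le0)=O(\delta\sqrt\lambda).
\end{equation}
We have $\varepsilon\sqrt\lambda\le j/i\le4\sqrt\lambda/\varepsilon$. Since $j\lceil n/j\rceil\in[n,2n]$, it follows from (\ref{mult}) and (\ref{hyp}) that
\begin{equation}\label{pj}
p_j\le\delta^{1/\lceil n/j\rceil}\le e^{-j/(2u)}\le e^{-\sqrt\lambda/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the typical block structure.}
Let $a=\lfloor n/(2i)\rfloor$ and $b=\lfloor n/(2j)\rfloor-1$. Then $a$ is of order $\Lambda$ and $b$ is of order $\Lambda/\sqrt\lambda$. In $\{1,\dots,n\}$ choose $a$ blocks of length $i$ and $b+1$ blocks of length $j$, all disjoint. Denote the sums of the $\xi_l$ over these blocks by $Y_1,\dots,Y_a$ and $Z_0,\dots,Z_b$.

With $\mathcal H(t)=-t\log t-(1-t)\log(1-t)$, fix $\eta\in(0,1/4)$ such that $\mathcal H(2\eta)+2\eta(\varepsilon+1/\varepsilon)\le\varepsilon$. Let $B$ be the event that at least $\eta a$ of the $Y_l$ and at most $b/16$ of the $Z_l$ are nonpositive. We claim that
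\begin{equation}\label{AB}
\PP(A\setminus B)=o(\delta\lambda).
\end{equation}
For the condition on the $Z_l$, this follows from (\ref{jpos}), exchangeability and Markov's inequality.

For the condition on the $Y_l$, extend their blocks to a family of $2a$ disjoint blocks of length $i$ in $\{1,\dots,n\}$. Let $N'$ be the number of nonpositive sums in this family. As $p_i\le e^{-\varepsilon-i/u}$,
\[
\PP(N'<4\eta a)\le e^{2a\mathcal H(2\eta)}p_i^{2a(1-2\eta)}\le e^{-2ai/u}\le e^{2/\varepsilon}\delta .
\]
Given $A$ and a value $N'\ge4\eta a$, the number of nonpositive sums among $Y_1,\dots,Y_a$ is hypergeometric. Its mean is at least $2\eta a$ and its variance is at most $a/4$. So it is smaller than $\eta a$ with probability at most $1/(4\eta^2a)=o(1)$. This proves (\ref{AB}).

\medskip\noindent\emph{Step 3: reduction to a fixed time.}
For $k\in\cK$ let $C_k=\{S_k>0,\ Z_0+\dots+Z_b<S_k\}$. Since $n/4\le(b+1)j\le n/2$, inequality (\ref{glow}) gives $\PP(C_k\mid\cG_k)\ge c_0/8$ on $\{S_k>0\}$. Hence
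\[
\frac{c_0}8\PP(A)\le\sum_{k\in\cK}\PP(\{\tau=k\}\cap C_k)\le\PP(A\setminus B)+\sum_{k\in\cK}\PP(B\cap C_k).
\]
Let $D$ be the event that $Z_0>0$, that at least $b/4$ of $Z_1,\dots,Z_b$ lie in $(0,Z_0]$, and that at least $b/4$ of them lie in $[Z_0,\infty)$. On $B$, order the positive $Z_l$ and discard $\lceil b/4\rceil$ of them at each end. At least $7b/16-1\ge(b+1)/3$ remain, and $D$ holds if any of these is moved to position $0$. The event $B\cap C_k$ is symmetric in $Z_0,\dots,Z_b$, so $\PP(B\cap C_k)\le3\PP(B\cap C_k\cap D)$. It remains to prove that
\begin{equation}\label{goal}
\PP(E)=o(\delta)\quad\text{for }E:=B\cap C_k\cap D,\ \text{uniformly in }k\in\cK .
\end{equation}

\medskip\noindent\emph{Step 4: deleting and inserting blocks.}
Condition on all $\xi_l$ with $l\le k$ that do not enter $Y_1,\dots,Y_a$ or $Z_1,\dots,Z_b$. Write $\PP'$ for the conditional probability. The sum $T$ of these variables and $y:=Z_0$ are now constants, and we may assume $y>0$. Let $Y_{a+1},Y_{a+2},\dots$ be further independent copies of $Y_1$. For $b'\le b$ put
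\[
\Phi(a',b')=\PP'(T+Y_1+\dots+Y_{a'}+Z_1+\dots+Z_{b'}>0).
\]
Then
\begin{equation}\label{Phi}
\EE\,\Phi(a',b')=p_{k+(a'-a)i+(b'-b)j}.
\end{equation}
Let $G=[-y,0]$, $\gamma=\PP'(Y_1\in G)$ and $\kappa=\varepsilon/10$. Let $N$ be the number of $l\le a$ with $Y_l\in G$.

We cover $E$ by four subevents $E_1,\dots,E_4$. Each is symmetric in $Y_1,\dots,Y_a$ and in $Z_1,\dots,Z_b$. So, given any one of them, both families are in uniformly random order.

\smallskip
$E_1$: \emph{at least $\eta a/2$ of $Y_1,\dots,Y_a$ are smaller than $-y$.} Given $E_1$, with probability at least $\eta/8$ we have $Y_a<-y$ and $Z_b\in(0,y]$. Deleting these two blocks leaves a positive total. By independence,
\[
\PP'(E_1)\le(8/\eta)\,p_j\,\Phi(a-1,b-1).
\]

$E_2$: \emph{at least $b/\lambda^2$ of $Z_1,\dots,Z_b$ are smaller than $-y$.} The same argument with $Z_{b-1}<-y$ and $Z_b\in(0,y]$ gives
\[
\PP'(E_2)\le4\lambda^2p_j\,\Phi(a,b-2).
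\]

$E_3$: $N\ge N_0:=\max\{\eta a/2,(1+\kappa)a\gamma\}$. Put $R=\lfloor j/i\rfloor$, so that $R\to\infty$ and $R=o(N_0)$. Given $E_3$, the last $R$ of $Y_1,\dots,Y_a$ lie in $G$ with probability at least $((N_0-R)/a)^R$. Deleting them leaves a positive total. Therefore
\[
\PP'(E_3)\le\Big(\frac{a\gamma}{N_0-R}\Big)^R\Phi(a-R,b)\le(1+\kappa/2)^{-R}\,\Phi(a-R,b).
\]

$E_4:=E\setminus(E_1\cup E_2\cup E_3)$. We may assume that this event is not empty. On it $\eta a/2\le N<(1+\kappa)a\gamma$, and in particular $\gamma\ge\eta/3$. Let $Z_*=\min_{1\le l\le b}Z_l\le y$ and $L=\max\{-Z_*,0\}$. From $C_k$, $D$, $B$ and the failure of $E_2$ we get
\[
S_k>Z_0+\dots+Z_b\ge\frac{by}4-\frac{by}{16}-\frac{bL}{\lambda^2}.
\]
As $S_k>0$ and $b\ge\lambda^2$, this gives $S_k+L\ge3\lambda^2y/16$. Consequently
\begin{equation}\label{slack}
S_k-Z_*\ge S_k+L-y\ge\lambda^2y/8 .
\end{equation}
So deleting the smallest long block creates a large surplus. We use it to exchange positive long blocks for short blocks in $G$.

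Put $R_1=\lceil\lambda\rceil$ and $R_2=\lceil R_1j/i\rceil=O(\lambda^{3/2})$. Consider the event that $E_4$ occurs, that $Z_b=Z_*$, that $Z_{b-R_1},\dots,Z_{b-1}\in(0,y]$, and that $Y_{a+1},\dots,Y_{a+R_2}\in G$. Since $b/4-R_1\ge b/5$, its probability is at least $b^{-1}5^{-R_1}\gamma^{R_2}\PP'(E_4)$. On this event:
\begin{itemize}
\item[(i)] $T+Y_1+\dots+Y_{a+R_2}+Z_1+\dots+Z_{b-R_1-1}>0$, by (\ref{slack}) and $R_1+R_2<\lambda^2/8$;
\item[(ii)] at most $(1+2\kappa)a\gamma$ of $Y_1,\dots,Y_{a+R_2}$ lie in $G$, because $R_2\le\kappa a\eta/3$;
\item[(iii)] the last $R_2$ of these variables lie in $G$;
\item[(iv)] $Z_{b-R_1},\dots,Z_{b-1}$ are positive.
\end{itemize}
Conditions (i) and (ii) are symmetric in $Y_1,\dots,Y_{a+R_2}$. Given both, (iii) therefore has probability at most $((1+2\kappa)\gamma)^{R_2}$. Condition (iv) is independent of the others and has probability $p_j^{R_1}$. The powers of $\gamma$ cancel, and we obtain
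\[
\PP'(E_4)\le b\,(5p_j)^{R_1}(1+2\kappa)^{R_2}\,\Phi(a+R_2,b-R_1-1).
\]
Here $b\le\Lambda\le e^{R_1}$, and $2\kappa R_2\le R_1j/(5u)+1$ because $i\ge\varepsilon u$. By (\ref{pj}), the factor in front of $\Phi$ is at most $e\,(5e^{1-0.3\sqrt\lambda})^{R_1}$.

\smallskip
In all four cases the factor in front of $\Phi$ is bounded by a deterministic $o(1)$. The four indices given by (\ref{Phi}) lie in $[k-2j,k]\subset[n,2n]$. Taking expectations and using (\ref{hyp}) proves (\ref{goal}).
\end{proof}

\begin{theorem}\label{walk}
For every real random walk satisfying (\ref{hyp}),
\[
P_n\le\frac1{\max\{u,1\}}\sum_{k=n}^{n'}p_k+o(\delta\lambda)\le(1+o(1))\,\delta\log\log\frac1\delta ,
\]
uniformly in $n$ and in the law of the steps.
\end{theorem}

\begin{proof}
The second inequality holds because $n'-n+1\le(\lambda+1)\max\{u,1\}$. For the first, by (\ref{far}) we only have to bound $P':=\PP(A[n,n'])$. If $u\le1$, the union bound suffices.

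Let $u>1$ and fix $\varepsilon\in(0,1/10)$. By Proposition \ref{switch} we may assume that $p_i>(1-\varepsilon)e^{-i/u}$ for all integers $i\in[\varepsilon u,u/\varepsilon]$. Then
\[
1+\sum_{1\le i\le u/\varepsilon}p_i\ge(1-\varepsilon)\Big(\sum_{0\le i\le u/\varepsilon}e^{-i/u}-\varepsilon u\Big)\ge(1-3\varepsilon)u .
\]
Count the positive times from the first one in $[n,n']$ onwards. The Markov property gives
\[
(1-3\varepsilon)\,u\,P'\le\sum_{n\le k\le n'+u/\varepsilon}p_k\le\sum_{k=n}^{n'}p_k+\frac{u\delta}\varepsilon .
\]
Thus $P'\le u^{-1}\sum_{k=n}^{n'}p_k+\delta/\varepsilon+3\varepsilon P'$. By Lemma \ref{order}, $P'\le C\delta\lambda$ with an absolute constant $C$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

\section{Conclusions for convex M-estimators}

\begin{theorem}\label{upper}
There is a bounded function $\omega$ on $(0,e^{-e}]$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds for every real estimator (\ref{def}) and all $m\in\R$, $x>0$ and $n\in\N$. If $\delta_n\le\delta\le e^{-e}$, then
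\begin{equation}\label{u1}
W_n\le(1+\omega(\delta))\,\delta\log\log\frac1\delta .
\end{equation}
Moreover, without any condition on $\delta_n$,
\begin{equation}\label{u2}
\max\{W_n,\,1-e^{-\sigma_n/2}\}\le\PP\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le W_n+1008\,\sigma_n .
\end{equation}
\end{theorem}

\begin{proof}
We pass to random walks as in \cite{Ferger}. Since $D^+M_k$ is nondecreasing and right-continuous,
\begin{equation}\label{basic}
\{\hat m_k\le t\}=\Big\{\sum_{i\le k}D^+h(X_i,t)\ge0\Big\}.
\end{equation}
Hence $\{\hat m_k>m+x\}=\{S_k>0\}$ for the steps $\xi_i=-D^+h(X_i,m+x)$. The indicator of $\{\hat m_k<m-x\}$ is the limit of the indicators of $\{S_k>0\}$ for the steps $\xi_i=D^+h(X_i,t)+\varepsilon$, where first $\varepsilon\downarrow0$ and then $t\uparrow m-x$. Inequalities between probabilities that involve finitely many $k$ pass to this limit. If the limit satisfies the strict inequalities (\ref{hyp}), then so do sufficiently close approximations. Thus Lemma \ref{late} and Theorem \ref{walk} apply to the errors on either side of $m$.

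Use the first inequality of Theorem \ref{walk} on both sides, with $\delta+\delta^2$ in place of $\delta$, and add the results. The two one-sided probabilities at time $k$ add up to $\alpha_k\le\delta$. This gives (\ref{u1}) for small $\delta$. For the remaining $\delta$ use $W_n\le1$.

For the upper bound in (\ref{u2}), let $k\ge2$. On $\{S_k>0\}$, inequality (\ref{glow}) gives
\[
\sum_{k/2\le j<k}\frac{g_k(j)}j\ge\frac{c_0}{k^2}\sum_{1\le r\le k/2}r\ge\frac{c_0}9=\frac1{1008}.
\]
Integrate over $\{\tau([2n,N])=k\}$ and sum over $k$ to get $\PP(A[2n,N])\le1008\sum_{j=n}^Np_j/j$. Apply this on both sides of $m$ and let $N\to\infty$.

The lower bound in (\ref{u2}) is a consequence of Sparre Andersen's formula \cite[Section XII.7]{Feller}. It states that the generating function $\varphi$ of the first strict ascending ladder epoch satisfies
\[
1-\varphi(z)=\exp\Big\{-\sum_{k\ge1}z^kp_k/k\Big\}.
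\]
If $\sum p_k/k=\infty$, there are almost surely infinitely many ladder epochs. Otherwise the last one, taken as $0$ if there is none, has generating function
\[
\frac{1-\varphi(1)}{1-\varphi(z)}=\exp\Big\{\sum_{k\ge1}(z^k-1)p_k/k\Big\}.
\]
It is then distributed as $\sum_kkN_k$ with independent Poisson variables $N_k$ of mean $p_k/k$. In both cases
\[
\PP(S_k>0\text{ for some }k\ge n)\ge1-\exp\Big\{-\sum_{k\ge n}p_k/k\Big\}.
\]
With weak ladder epochs the same holds for the events $\{S_k\ge0\}$. By (\ref{basic}) and monotone convergence as $t\uparrow m-x$, this covers the errors below $m$. Finally, one of the two sides contributes at least half of $\sigma_n$.
\end{proof}

\begin{corollary}\label{price}
Both relations in (\ref{main}) hold. They remain true if the suprema are restricted to the location estimator with loss $v(s)=e^s-s-1$, to finitely supported $Q$, and to the minimizer $m$ of $M$.
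\end{corollary}

\begin{proof}
The upper bound in the first relation is (\ref{u1}). For the lower bound, choose $\Lambda$ with $e^{-\Lambda}+e^{-7\Lambda}=\delta$ in Theorem \ref{lower} and let $n\to\infty$. The lower bound in the second relation follows from Theorem \ref{lower} with $\Lambda=n/\log n$.

It remains to bound $W_n/\delta_n$ from above. Given $\varepsilon>0$, choose $\delta_0$ such that $\omega\le\varepsilon$ on $(0,\delta_0]$. If $\delta_n>\delta_0$, the ratio is at most $1/\delta_0$. If $e^{-n}\le\delta_n\le\delta_0$, it is at most $(1+\varepsilon)\log n$ by (\ref{u1}).

If $\delta_n<e^{-n}$, apply Lemma \ref{late} on each side with $w=1$ and $\ell=\lceil\log n\rceil$. From $P_n\le(n+1)e^{-n}$ we get $P_n^{1/\lceil n/\ell\rceil}=O(1/n)$ as $n\to\infty$. So the times $k>n+\ell$ contribute $O(\delta_n)$ to $W_n$. The other times contribute at most $(\ell+1)\delta_n$.
\end{proof}

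We can now answer the question of the introduction for all fixed-sample bounds that decay at least polynomially.

\begin{corollary}\label{transfer}
Let $\beta>0$. Suppose that $\alpha_k\le f(k)$ for all $k\ge n$, where $k^\beta f(k)$ is nonincreasing and $0<f(n)\le e^{-e}$. Then
\[
\PP\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le f(n)\Big\{\big(1+\omega(f(n))\big)\log\log\frac1{f(n)}+1008\Big(1+\frac1\beta\Big)\Big\}.
\]
For no $\beta$ can the factor $1+\omega(f(n))$ be replaced by a constant smaller than one.
\end{corollary}

\begin{proof}
We have $\delta_n\le f(n)$ and $\sigma_n\le f(n)n^\beta\sum_{k\ge n}k^{-1-\beta}\le f(n)(1+1/\beta)$. So the inequality follows from Theorem \ref{upper}.

In Theorem \ref{lower} let $\Lambda\to\infty$ and $\theta\to0$. Then $K/n\to1$, and (\ref{ex1})--(\ref{ex3}) show that
\[
c:=\sup_{k\ge n}(k/n)^\beta\alpha_k\sim e^{-\Lambda}.
\]
The choice $f(k)=c\,(n/k)^\beta$ gives the last assertion.
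\end{proof}

In \cite{Ferger} the supremum is obtained without loss for bounds that come from an exponential or a power moment of $\sum_iD^+h(X_i,m\pm x)$. Corollary \ref{transfer} applies however $f$ was obtained, and it gives the best general statement of this kind to leading order. We have not determined the second-order term in (\ref{main}).

\section{Two-dimensional parameters}

Haberman and Niemiro allow parameters in $\R^d$, so it is natural to ask whether Theorem \ref{upper} extends to $d\ge2$. It does not, even when the subgradients are bounded.

\begin{theorem}\label{plane}
Let $N\in\N$ and $\delta\in(0,1)$, and let $Q$ be uniform on $S=[-1/2,1/2]$. There is a function $h:S\times\R^2\to\R$, convex and uniformly Lipschitz in its second argument, with the following properties. The functions $M$ and $M_k$ have unique minimizers $m$ and $\hat m_k$, and the events
\[
\{\|\hat m_k-m\|_2>1\},\qquad k=1,\dots,N,
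\]
are independent, each with probability $\delta$.
\end{theorem}

\begin{proof}
Let $f$ be a $C^2$ function with support in $[-1,1]$ such that
\[
f(s)=\sqrt{1-s^2}\;\frac{\sin(\pi N!\,s)}{\cos(\pi\delta/2)}\qquad\text{for }|s|\le1/2 ,
\]
and let $L=\sup|f''|$. Let $\psi$ be Huber's function, given by $\psi(s)=s^2/2$ for $|s|\le2$ and $\psi(s)=2|s|-2$ otherwise. Put
\[
h(z,t)=|t_1-f(t_2)|+L\,\psi(t_2-z).
\]
For $z\in S$ we have $\psi''(\cdot-z)=1$ on the support of $f$. So both functions $\pm(t_1-f(t_2))+L\psi(t_2-z)$ are convex in $t$, and $h(z,\cdot)$ is their maximum. It is Lipschitz uniformly in $z$, because $f'$ and $\psi'$ are bounded.

The convex function $\sum_{i\le k}\psi(t_2-X_i)$ is quadratic on $[-1,1]$, so its unique minimizer is the mean $\bar X_k$. Hence $\hat m_k=(f(\bar X_k),\bar X_k)$, and likewise $m=(f(0),0)=(0,0)$. Therefore
\[
\|\hat m_k-m\|_2>1\iff|\sin(\pi N!\,\bar X_k)|>\cos(\pi\delta/2).
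\]
This says that the fractional part of $N!\,\bar X_k$ lies in $(\frac{1-\delta}2,\frac{1+\delta}2)$. For $k\le N$ the number $N!/k$ is a positive integer. So this fractional part is uniform on $[0,1)$ given $X_1,\dots,X_{k-1}$, which proves the theorem.
\end{proof}

With $N=2n$ we get $\delta_n=\delta$ and $W_n=1-(1-\delta)^{n+1}$. In dimension two, the first supremum in (\ref{main}) therefore equals $1$ for every $\delta\in(0,1)$, and the second equals $n+1$. The same holds for every $d>2$, as one sees by adding $|t_3|+\dots+|t_d|$ to $h$.

\end{document}
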